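# On-line Learning with Restricted Training Sets: Exact Single Pattern Equations at All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line learning at a constant learning rate from a fixed set of $p=\alpha N$ Gaussian examples. The dynamical mean field theory of this process requires an initial state independent of the examples, and covers only a bounded number of epochs after it. We remove the first restriction, so that the theory can be restarted at any time. For a typical training set, and simultaneously for all initial weights and all labels, we prove that the sampling fluctuations are those of an effective single pattern process and that the mean weights obey a closed deterministic equation. The rule is any bounded smooth function. No convexity, detailed balance or small learning rate is assumed. The result applies to every stationary state and yields a fluctuation–response relation that does not involve the rule. We also examine the three hypotheses on which Heimel and Coolen based their stationary theory. Time translation invariance can fail, even for a convex loss. When it holds in a fluctuating state, it excludes anomalous response. The reduction to four scalar order parameters is not exact.

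## 1. Introduction

When a student is trained on-line with $p=\alpha N$ examples, its weights become correlated with the training set. Following the approximate theory of Coolen and Saad [2], Heimel and Coolen [1] showed with generating functionals that for $N\to\infty$ the process reduces to that of one pattern. This pattern is driven by Gaussian noise and by a retarded reaction to its own presentations. Such equations are now a standard description of stochastic gradient descent [3]. They have been proved for gradient flow [4], for extensive batches [5] and, recently, for single examples by Fan and Wang [6], who leave the long-time behaviour open. All these results average over the training set, starting from weights that are independent of it. They cannot be restarted at a late time, because the state then depends on the data in an unknown way.

Beyond this regime one has results for contracting dynamics [7] and for least squares [8]. For spherical spin glasses there are exact equations for special disorder-dependent initial states [9], and inequalities for arbitrary ones [10]. Dynamical Thouless–Anderson–Palmer (TAP) equations, which keep the disorder fixed, have been derived heuristically for other models [11, 12]. We know of no proof of such equations for arbitrary initial states.

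Here we prove them for on-line learning (Theorem 1). The starting point is the proposal in [1] to separate persistent from non-persistent parts. A macroscopic observable deviates from its disorder average with probability $e^{-cN}$, which is too large for a union bound over $e^{CN}$ initial states. We show in section 3 that the probability drops to $e^{-cN^{3/2}}$ once the mean over the sampling noise has been subtracted and treated as a free parameter. Fast concentration of spectra [13] has been used in a similar way to control Hessians at all points of a landscape [14, 15]. Here the object is a non-linear stochastic process. The theorem is stated and proved in section 4.

Section 5 concerns the stationary state. The analysis in [1] assumes time translation invariance, absence of anomalous response, and that the non-persistent parts may be discarded. Its authors ask when the first two hold and whether the third is exact, and remark that a non-equilibrium fluctuation–dissipation theorem is missing. We derive such a relation and use it to show that the first hypothesis implies the second (Theorem 2). Two separate examples show that the first and third are false in general (Theorems 3 and 4).

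## 2. Definitions

Let $X$ be the $p\times N$ matrix with rows $a_\mu=\xi^\mu/\sqrt N$, where the patterns $\xi^\mu$ are independent standard Gaussian vectors. The ratio $\alpha=p/N$ is fixed. The event $\mathcal B=\{\|X\|\le 2+\sqrt\alpha\}$ has probability at least $1-e^{-N/2}$.

The student $\sigma\in\mathbb R^N$ has local fields $x_\mu=a_\mu\cdot\sigma$. The labels $y_\mu$ are arbitrary. *Teacher labels* are $y_\mu=a_\mu\cdot\tau$ with $|\tau|^2=N$. For these we put $R=\sigma\cdot\tau/N$ and $Q=|\sigma|^2/N$, and the training error $E_t$ is the fraction of patterns with $x_\mu y_\mu\le0$.

Pattern $\mu$ is presented when its own rate-one Poisson clock $n_\mu$ rings, and the weights decay at rate $\gamma>0$:
$$d\sigma=-\gamma\sigma\,dt+\sum_\mu a_\mu f_\mu(x_\mu)\,dn_\mu,\qquad f_\mu(x)=f(x,y_\mu).\tag{1}$$
Paths are left continuous. In the notation of [1], $f=\eta F$, the time is $\alpha t$ and the decay rate is $\gamma/\alpha$. Except in section 5.3 we assume:

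**(A)** The rule $f$ and its first three derivatives in $x$ are bounded.

This includes the Hebbian and logistic rules, non-convex losses and smoothed perceptron rules, at any learning rate.

We have $\sigma(t)=e^{-\gamma t}\sigma_0+X^Tk(t)$, where $k_\mu(t)=\int_{[0,t)}e^{-\gamma(t-s)}f_\mu\,dn_\mu$. The symbol $\mathbb E$ denotes the average over the clocks only, at fixed $X$, $y$ and $\sigma_0$. A tilde denotes the deviation from this average, as in $\tilde\sigma=\sigma-\mathbb E\sigma$. With the Jacobian $J(t,s)=\partial\sigma(t)/\partial\sigma(s)$, define
$$D_N(t,t')=\tfrac1N\mathbb E\,\tilde\sigma(t)\cdot\tilde\sigma(t'),\qquad S_N(t,t')=\tfrac1p\mathbb E\,\tilde x(t)\cdot\tilde x(t'),$$
$$\Lambda_N(t,t')=\tfrac1N\mathbb E\,\tilde k(t)\cdot\tilde k(t'),\qquad G_N(t,s)=\tfrac1N\mathbb E\operatorname{tr}J(t,s).$$

For random vectors $U,V$, let $\operatorname{dist}(U,V)$ be the largest difference between the means of $\psi(U)$ and $\psi(V)$, over functions $\psi$ bounded by one together with their first two derivatives. This distance metrizes convergence in law. Constants $C,c$ never depend on $N$.

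## 3. The centred process

In this section time is discrete. Fix a number of steps $M$, a probability $q$ and a bound $L$. Constants may depend on these and on $\alpha$. A function is *admissible* if it is $C^2$ and bounded by $L$ together with its first two derivatives. An *array* is a family of admissible functions $F_{i\mu}$, one for each step $i$ and pattern $\mu$.

Let $n_{i\mu}$ be independent Bernoulli variables with mean $q$. The centred process starts from $\tilde k_0=0$ and follows
$$\tilde\sigma_i=X^T\tilde k_i,\qquad \tilde x_i=X\tilde\sigma_i,\qquad \tilde k_{i+1}=\tilde k_i+n_iF_i(\tilde x_i)-q\,\mathbb EF_i(\tilde x_i).\tag{2}$$
Functions and products act componentwise. Put $J_{jj}=I$ and
$$J_{i+1,j}=\big(I+X^T\operatorname{diag}(n_iF_i'(\tilde x_i))X\big)J_{ij}.$$

We compare (2) with one scalar process for each $\mu$, whose averages are written $\langle\cdot\rangle$. Suppressing $\mu$, it is
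$$x^*_i=z_i+v_i,\qquad v_i=\sum_{l<i}G_{i,l+1}(k^*_{l+1}-k^*_l),\qquad k^*_{l+1}-k^*_l=n_lF_l(x^*_l)-q\varphi_l,\tag{3}$$
with $k^*_0=0$ and $\varphi_l=\langle F_l(x^*_l)\rangle$. The noise $z$ is centred Gaussian with covariance $D$, independent of $n$, and
$$D_{ij}=\frac1N\sum_\mu\langle v_iv_j\rangle,\qquad G_{ij}=1+\frac qN\sum_\mu\sum_{j\le l<i}\langle F_l'(x^*_l)r_{lj}\rangle,\tag{4}$$
$$r_{ij}=G_{ij}+\sum_{j\le l<i}G_{i,l+1}\,n_lF_l'(x^*_l)\,r_{lj}.$$
These equations are an explicit recursion in $i$.

The *observables* $\Phi$ and their effective values $\Phi^*$ are as follows. The $\psi$'s are arbitrary admissible functions of a whole history, and $\nu$ labels input channels.

| $\Phi$ | $\Phi^*$ |
|---|---|
| $p^{-1}\sum_\mu\mathbb E\,\psi_\mu(\tilde x_{\cdot\mu})$ | $p^{-1}\sum_\mu\langle\psi_\mu(x^*_{\cdot\mu})\rangle$ |
| $N^{-1}\sum_\nu\mathbb E\,\psi_\nu(\tilde\sigma_{\cdot\nu})$ | $N^{-1}\sum_\nu\langle\psi_\nu(z)\rangle$ |
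| $N^{-1}\mathbb E\,\tilde\sigma_i\cdot\tilde\sigma_j$ | $D_{ij}$ |
| $N^{-1}\mathbb E\,\tilde u_i\cdot\tilde w_j$, with $u,w\in\{x,k\}$ | $N^{-1}\sum_\mu\langle u^*_iw^*_j\rangle$ |
| $N^{-1}\mathbb E\operatorname{tr}J_{ij}$ | $G_{ij}$ |

**Proposition 1.** *Let $\varepsilon>0$. For large $N$, with probability at least $1-2e^{-N/2}$, we have $X\in\mathcal B$ and $|\Phi-\Phi^*|\le\varepsilon$ for all arrays and all observables simultaneously.*

The array may therefore be chosen after $X$ has been seen. The proof takes three steps.

### 3.1. Concentration

Let $h$ be a function of $n\in\{0,1\}^{Mp}$ that is 1-Lipschitz for the Euclidean norm. Then
$$\operatorname{Var}h\le C\sqrt N.\tag{5}$$
Indeed, let $H$ be the Hamming distance to the set where $h$ is at most its median. The Efron–Stein inequality gives $\operatorname{Var}H\le Mp$. Since $H=0$ with probability at least $1/2$, it follows that $\mathbb EH\le\sqrt{2Mp}$. Now $(h-\operatorname{med}h)_+^2\le H$, and the lower deviation is treated in the same way.

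For $X\in\mathcal B$, the vectors in (2) have norm at most $C\sqrt N$. They are $C$-Lipschitz in $n$, because the centring terms do not depend on $n$. Since $\mathbb E\tilde k_i=0$, applying (5) to each row of a fixed matrix $Y$ gives
$$\mathbb E|Y\tilde k_i|^2\le C\sqrt N\,\|Y\|_F^2.\tag{6}$$
Without centring, the factor would be $N$.

Run (2) with the same array and clocks for two matrices $X,X'\in\mathcal B$, and denote differences by $\delta$. Then
$$\delta\tilde x_i=\delta(XX^T)\tilde k_i+X'X'^T\delta\tilde k_i,\qquad \delta\tilde\sigma_i=\delta X^T\tilde k_i+X'^T\delta\tilde k_i.$$
Centring is a contraction in mean square. By (6) and induction, the differences of all three vectors in (2) have mean square at most $C\sqrt N\|\delta X\|_F^2$. Also
$$|\delta\operatorname{tr}J_{ij}|\le C\sqrt N\Big(\|\delta X\|_F+\sum_l|\delta\tilde x_l|\Big).$$
Every observable therefore satisfies $|\delta\Phi|\le CN^{-1/4}\|\delta X\|_F$ on $\mathcal B$.

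Extend $\Phi$ outside $\mathcal B$ with the same Lipschitz constant. The entries of $X$ have variance $1/N$, so Gaussian concentration gives
$$\mathbb P\big(|\Phi-\operatorname{med}\Phi|>\varepsilon\big)\le2\exp(-c\varepsilon^2N^{3/2}).\tag{7}$$

### 3.2. Average over the training set

We use state evolution [16] in the following form, which is a case of the master theorem of Yang [17] for rectangular matrices.

*Let the rows carry i.i.d. data $\omega_\mu$ and the columns i.i.d. data $\zeta_\nu$, all finitely valued and independent of each other and of $X$. Form successively finitely many vectors $x^a=X\sigma^a$ and $s^a=X^Tk^a$. Here $k^a$ is a fixed componentwise function of $\omega$ and the earlier $x$'s, and $\sigma^a$ is one of $\zeta$ and the earlier $s$'s. These functions are $C^1$ with polynomially bounded derivatives. Then empirical averages of continuous, polynomially bounded functions converge almost surely to averages over the scalar variables*
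$$x^a=z^a+\sum_b\Big\langle\frac{\partial\sigma^a}{\partial\rho^b}\Big\rangle k^b,\qquad s^a=\rho^a+\alpha\sum_b\Big\langle\frac{\partial k^a}{\partial z^b}\Big\rangle\sigma^b.$$
*The variables $z,\rho$ are centred Gaussians, independent of the data, with $\langle z^az^b\rangle=\langle\sigma^a\sigma^b\rangle$ and $\langle\rho^a\rho^b\rangle=\alpha\langle k^ak^b\rangle$.*

Suppose that the $F$'s and $\psi$'s are deterministic and belong to a fixed finite set. We claim that $\Phi-\Phi^*\to0$ in probability.

Call the functions attached to a row or column its type. Passing to a subsequence, assume that the type frequencies converge. The solution of (3)–(4) is continuous in these frequencies. Let $\hat k,\hat\sigma,\hat x$ follow (2), with $\mathbb EF_i(\tilde x_i)$ replaced by the limiting $\varphi_i$.

After a permutation, the types agree with i.i.d. types on all but $o(N)$ rows and columns. Changing that many alters the vectors by $o(\sqrt N)$ and the traces by $o(N)$, so state evolution applies. With $\Gamma_{il}=\alpha\langle\partial\hat k_i/\partial z_l\rangle$ and $B=(I-\Gamma)^{-1}$, it gives
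$$\hat\sigma=B\rho,\qquad \hat x=z+B\hat k,\qquad \langle z_iz_j\rangle=\alpha\langle(B\hat k)_i(B\hat k)_j\rangle.$$
Put $G_{ij}=\sum_{l\ge j}B_{il}$. Summation by parts turns $B\hat k$ into $v$. For $j\le i$, the identity $B=I+\Gamma B$ gives $G_{ij}=1+\sum_l\Gamma_{il}G_{lj}$. This is (4), because $r_{lj}$ is the derivative of $\hat x_l$ with respect to $z$ in the direction $G_{\cdot j}$.

For the trace, take a vector $\zeta$ of independent random signs and run alongside
$$w_i=\zeta+X^T\sum_{j\le l<i}n_lF_l'(\hat x_l)\,Xw_l.$$
The average of $\zeta\cdot w_i$ over $\zeta$ is the trace of the Jacobian. In state evolution, the covariances and coefficients linking $w$ to $\hat\sigma$ vanish, being odd in $\zeta$. By induction the remaining coefficients are the $\Gamma_{il}$. Thus $\langle\zeta w_i\rangle=G_{ij}$, and all observables of the hatted process converge to their effective values.

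It remains to show that $\mathbb E|\tilde k_i-\hat k_i|^2=o(N)$ in probability. Suppose this holds up to step $i$. For any deterministic signs $e_\mu$, which we add to the types, we obtain
$$p^{-1}\sum_\mu e_\mu\big(\mathbb EF_{i\mu}(\tilde x_{i\mu})-\varphi_{i\mu}\big)\to0.$$
The sequence of sign vectors is arbitrary, so the medians converge uniformly over them. By (7), convergence holds for all $2^p$ sign vectors at once. The two centring terms therefore differ by $o(\sqrt N)$, which gives step $i+1$ and proves the claim.

There is a useful consequence. For any given array, $\Phi^*$ is the limit of $\Phi$ in larger systems obtained by repeating its row and column types. Estimates on $\Phi$ that are uniform in the size thus pass to $\Phi^*$. In particular,
$$|G_{ij}|\le e^{Cq(i-j)},\qquad D_{ij}=\frac1N\sum_\mu\langle k^*_ix^*_j\rangle,\tag{8}$$
where this $C$ depends only on $L$ and $\alpha$. The first follows from $\mathbb E\|J_{i+1,j}\|_F^2\le(1+Cq)\mathbb E\|J_{ij}\|_F^2$, and the second from $\tilde\sigma_i\cdot\tilde\sigma_j=\tilde k_i\cdot\tilde x_j$.

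### 3.3. Uniformity

Given $\theta>0$, choose a finite set of admissible functions that approximates every admissible function within $\theta$, in $C^1$, on the box of radius $1/\theta$. At most $C\theta^2N$ components of the vectors in (2) lie outside this box. Replacing all $F$'s and $\psi$'s by their approximations therefore changes $\Phi$ by at most $C\theta$. By the last remark, the same holds for $\Phi^*$.

At most $e^{C(\theta)N}$ choices remain. By section 3.2, $\operatorname{med}\Phi-\Phi^*\to0$ along every sequence of such choices, hence uniformly. A union bound with (7) proves Proposition 1. ∎

## 4. Effective single pattern process

We return to continuous time. The unknowns are the mean weights $m(t)\in\mathbb R^N$, the mean updates $\varphi(t)\in\mathbb R^p$, and two scalar kernels $G$ and $D$. The mean weights follow
$$\dot m=-\gamma m+X^T\varphi,\qquad m(0)=\sigma_0.\tag{9}$$
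Let $z$ be a centred Gaussian process with covariance $D$, and $n$ an independent Poisson clock. The effective field of pattern $\mu$ is
$$x^*_\mu(t)=a_\mu\cdot m(t)+z(t)+v_\mu(t),\qquad v_\mu(t)=\int_{[0,t)}G(t,s)\big[f_\mu(x^*_\mu(s))\,dn(s)-\varphi_\mu(s)\,ds\big].\tag{10}$$
The equations close with $G(s,s)=1$ and
$$\varphi_\mu(t)=\langle f_\mu(x_\mu^*(t))\rangle,\qquad D(t,t')=\frac1N\sum_\mu\langle v_\mu(t)v_\mu(t')\rangle,\tag{11}$$
$$(\partial_t+\gamma)G(t,s)=\frac1N\sum_\mu\langle f_\mu'(x^*_\mu(t))\,r_\mu(t,s)\rangle,\tag{12}$$
$$r_\mu(t,s)=G(t,s)+\int_{(s,t)}G(t,u)f_\mu'(x^*_\mu(u))\,r_\mu(u,s)\,dn(u).$$
Let $S$ and $\Lambda$ be the covariances defined like $S_N$ and $\Lambda_N$ from the effective processes.

These equations have the form of those in [1], with connected correlations in place of full ones. There is no average over the training set. The inputs enter only through the products $X^T\varphi$ and $Xm$.

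**Theorem 1.** *Assume (A). Equations (9)–(12) have a unique locally bounded solution. Fix $T,Q_0,\ell$ and $\varepsilon>0$. For large $N$, with probability at least $1-2e^{-N/2}$ over $X$, the following hold simultaneously for all $\sigma_0$ with $|\sigma_0|^2\le Q_0N$, all labels $y$, and all times in $[0,T]$.*

*(i) We have $|\mathbb E\sigma(t)-m(t)|^2\le\varepsilon N$. The kernels $G_N,D_N,S_N,\Lambda_N$ are within $\varepsilon$ of $G,D,S,\Lambda$.*

*(ii) For the joint laws at any $\ell$ times,*
$$\frac1p\sum_\mu\operatorname{dist}(x_\mu,x^*_\mu)\le\varepsilon,\qquad\frac1N\sum_\nu\operatorname{dist}(\sigma_\nu-m_\nu,z)\le\varepsilon.$$

*(iii) The single-run quantities $\tilde\sigma(t)\cdot\tilde\sigma(t')/N$ and $w\cdot\sigma(t)/N$, for any $|w|^2\le N$, have mean absolute deviation at most $\varepsilon$.*

In particular, a single run has $R\approx m\cdot\tau/N$ and $Q\approx|m|^2/N+D(t,t)$, which determine the generalization error.

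*Proof.* Multiplying weights and fields by $e^{\gamma t}$, and $G(t,s)$ by $e^{\gamma(t-s)}$, removes the decay from (1) and (9)–(12). The rule becomes $f_\mu(x,t)=e^{\gamma t}f_\mu(e^{-\gamma t}x)$. It satisfies (A) on $[0,T]$, and $f_\mu$ and $f_\mu'$ change by at most $C(1+|x|)|t-t'|$ between two times. We work in these variables, with $X\in\mathcal B$. For existence and uniqueness any bound on $\|X\|$ will do. Constants below do not depend on the time step.

*Step 1: stability.* A *trial* is a bounded measurable triple $(\varphi,G,D)$ with $D$ positive semidefinite. Given one, define $m$ by (9) and write $x^*_\mu=h_\mu+z+V_\mu$, where
$$h_\mu(t)=a_\mu\cdot m(t)-\int_0^tG(t,s)\varphi_\mu(s)\,ds,\qquad V_\mu(t)=\int_{[0,t)}G(t,s)f_\mu\,dn.$$
Map the trial to the triple consisting of $\langle f_\mu\rangle$, the integrated right-hand side of (12) with initial value one, and $N^{-1}\sum_\mu\operatorname{Cov}(V_\mu(t),V_\mu(t'))$. The solutions are the fixed points of this map.

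For two trials, let $\delta_\varphi(t),\delta_G(t),\delta_D(t)$ be the largest differences at times up to $t$, with $\varphi$ measured in root mean square over $\mu$. Let $\delta$ be their sum. The fields $h(t)$ differ in root mean square by at most $C\delta_G(t)+C\int_0^t\delta_\varphi$.

Condition on the ring times, and let $\mathcal N$ be their number. The quantities $f_\mu$, $f_\mu'r_\mu$ and $V_\mu$ are then functions of finitely many values of $h_\mu+z$ and $G$. By induction over the rings they are bounded by $C^{\mathcal N+1}$. So are their first two derivatives in the values of $h_\mu+z$, and their first derivatives in the values of $G$.

A change of $D$ is controlled by Gaussian interpolation. Along the segment between two covariances,
$$\frac{d}{d\theta}\langle U\rangle_\theta=\tfrac12\sum_{a,b}(D'_{ab}-D_{ab})\langle\partial_a\partial_bU\rangle_\theta.$$
For the rings $s_j<t$ and any function $u\ge0$, the Poisson average satisfies $\langle C^{\mathcal N}\sum_ju(s_j)\rangle\le C'\int_0^tu$. Moreover $V_\mu$ involves $h_\mu+z$ only at ring times. The images of the two trials therefore differ by
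$$\delta'_G\le C\!\int_0^t\!\delta,\qquad\delta'_D\le C\delta_G+C\!\int_0^t\!\delta,\qquad\delta'_\varphi\le C(\delta_G+\delta_D)+C\!\int_0^t\!\delta.$$

Call the distance between a trial and its image its *defect*. Substitute these inequalities into one another in the order written, and apply Gronwall's lemma. It follows that two trials with defect at most $\epsilon$ are within $C\epsilon$ of each other. This proves uniqueness. The same estimates show that the laws in (ii), and the covariances of $x^*$ and $k^*$, are Lipschitz functions of the trial when averaged over $\mu$.

*Step 2: discrete solutions have small defect.* Put $\Delta=T/M$ and $q=1-e^{-\Delta}$. Let $n_{i\mu}$ indicate that clock $\mu$ rings in the cell $[i\Delta,(i+1)\Delta)$. Given vectors $b_i\in\mathbb R^p$, solve (3)–(4) for the array
$$F_{i\mu}(u)=f_\mu(b_{i\mu}+u,i\Delta).\tag{13}$$
For $t$ in cell $i$ and $s$ in cell $j$, set $\varphi(t)=\varphi_i$, $D(t,s)=D_{ij}$ and $G(t,s)=G_{i,j+1}$, with $G=1$ if $i=j$. By (8) this trial is bounded uniformly in $\Delta$. Suppose that
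$$\Big|b_i-X\sigma_0-qXX^T\sum_{l<i}\varphi_l\Big|\le\epsilon\sqrt p\quad\text{for all }i.\tag{14}$$

Then $h(t)$ is within $C(\epsilon+\Delta)$, in root mean square, of $b_i-q\sum_{l<i}G_{i,l+1}\varphi_l$. Make this replacement and round the time argument of $f$, at a total cost $C(\epsilon+\Delta)$. The continuous effective field now coincides with $b_i+x_i^*$, and $r$ with its discrete version, unless a cell contains two rings, or a ring and an observation time. This event has probability $O(\Delta)$ and contributes $O(\sqrt\Delta)$ by Cauchy–Schwarz.

The defect is therefore at most $C(\epsilon+\sqrt\Delta)$, and the discrete and continuous laws and covariances agree to the same accuracy. Choosing $b_i$ recursively so that $\epsilon=0$ gives a Cauchy family as $\Delta\to0$. Its limit is a solution, which proves existence.

*Step 3: discretizing the learning process.* Let $k_{i+1}=k_i+n_if(x_i,i\Delta)$, with $k_0=0$ and $x_i=X\sigma_0+XX^Tk_i$. For predictable integrands,
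$$\mathbb E\sum_\mu\Big|\int_0^tu_\mu\,dn_\mu\Big|^2\le2(1+T)\int_0^t\mathbb E\sum_\mu|u_\mu|^2ds.\tag{15}$$
The discrete process is such an integral, with the field frozen in each cell and the integrand set to zero after the first ring in that cell. Both modifications have mean square at most $C\Delta N$. Gronwall's lemma gives $\mathbb E|k(t)-k_i|^2\le C\Delta N$ for $t$ in cell $i$.

For the Jacobian, put $P=JJ^T$. A ring of clock $\mu$ changes $\operatorname{tr}P^2$ by at most $Ca_\mu^TP^2a_\mu$. Summing over $\mu$ gives $\mathbb E\operatorname{tr}P^2\le CN$, hence $\mathbb E\sum_\mu|J^Ta_\mu|^4\le CN$. The differences $\delta f'_\mu$ between the two processes are bounded and have total mean square at most $C\Delta N$. By Cauchy–Schwarz,
$$\mathbb E\sum_\mu(\delta f'_\mu)^2|J^Ta_\mu|^2\le C\sqrt\Delta\,N.$$
Applying (15) and Gronwall's lemma to the equation for $J$ gives $\mathbb E\|\delta J\|_F^2\le C\sqrt\Delta N$. All quantities in the theorem thus differ from their discrete versions by $O(\Delta^{1/4})$.

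*Step 4: conclusion.* Take $b_i=\mathbb Ex_i$ in (13). The fluctuation of the discrete process is then *exactly* the centred process (2). Its array depends on $X$, $\sigma_0$ and $y$, but Proposition 1 covers all arrays.

With the test functions $\pm F_{i\mu}$, the proposition shows that $\mathbb EF_i(\tilde x_i)-\varphi_i$ is arbitrarily small in root mean square. So (14) holds with arbitrarily small $\epsilon$. By Steps 1 and 2, the solution of (3)–(4) is close to that of (9)–(12).

Choose first $\Delta$ small, and then the tolerance in Proposition 1. This gives (i) and (ii), since the test functions may be optimized separately for each row and column. Part (iii) follows from (5) and Step 3. ∎

## 5. Stationary state

For $X\in\mathcal B$ we have $\mathbb E|\sigma(t)|^2\le2e^{-2\gamma t}|\sigma_0|^2+CN$. By the Markov property, Theorem 1 therefore describes the window $[t_0,t_0+T]$ for every $t_0$, however fast it grows with $N$. It also applies when $\sigma_0$ is drawn from any invariant law of the finite system. The part of the weights that is still predictable from $\sigma_0$ is $m(t)$. The remainder is described by (10).

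### 5.1. Fluctuations and response

**Theorem 2.** *(a) Every solution of (9)–(12) satisfies*
$$\alpha S(t,t')=(\alpha-1)D(t,t')+I(t,t')+I(t',t),\qquad I(t,t')=\int_0^tG(t,u)(\partial_u+\gamma)D(u,t')\,du.\tag{16}$$

*(b) For almost every sequence of training sets the following holds. Take any labels and any states with $|\sigma_0|^2=O(N)$ for which $G_N(t,s)\to\mathcal G(t-s)$ for all $t\ge s$. Suppose that $D_N(t,t)\not\to0$ for some $t$. Then $\mathcal G\in L^2(0,\infty)$, and its Laplace transform obeys*
$$|(\lambda+\gamma)\hat{\mathcal G}(\lambda)-1|\le\sqrt\alpha\qquad(\operatorname{Re}\lambda>0).\tag{17}$$
*In particular, $\int_0^t\mathcal G$ cannot tend to infinity. If it converges to $g$, then $|\gamma g-1|\le\sqrt\alpha$.*

The first hypothesis in (b) holds in a stationary state whose response is self-averaging. Unlike the equal-time identities of [1, 18], relation (16) involves the response function and does not involve the rule.

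*Proof.* (a) The second identity in (8) passes to the limit $\Delta\to0$. With the decay restored, it says that
$$(\partial_u+\gamma)D(u,t')\,du=\frac1N\sum_\mu\operatorname{Cov}\big(f_\mu\,dn(u),\,x^*_\mu(t')\big).$$
The measure on the right has a bounded density. Hence $I(t,t')=N^{-1}\sum_\mu\operatorname{Cov}(v_\mu(t),x^*_\mu(t'))$. Now take the covariance of $z=(x^*_\mu-a_\mu\cdot m)-v_\mu$, sum over $\mu$ and use (11). This gives $\alpha D=\alpha S-I-I^T+D$, which is (16).

(b) The kernels $D_N,S_N,\Lambda_N$ are bounded and equicontinuous on $[0,\infty)^2$. Pass to a subsequence along which they converge to limits $D,S,\Lambda$ with $D\ne0$.

Since $\mathbb E\|J(t,s)\|_F^2\le Ne^{C(t-s)}$, the derivative $\partial_tG_N$ grows at most exponentially. So does $K=\mathcal G'+\gamma\mathcal G$. In the limit we may replace $G$ by $\mathcal G$ in (11) and (16). Integration by parts then gives
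$$v=\tilde k+K*\tilde k,\qquad I=D+K*D,$$
where the last convolution acts on the first argument.

Put $H(\lambda)=1+\hat K(\lambda)=(\lambda+\gamma)\hat{\mathcal G}(\lambda)$. For arguments with large real part, the double Laplace transforms satisfy
$$\hat D(\lambda,\lambda')=H(\lambda)H(\lambda')\hat\Lambda(\lambda,\lambda'),\qquad \alpha\hat S(\lambda,\lambda')=[\alpha-1+H(\lambda)+H(\lambda')]\hat D(\lambda,\lambda').\tag{18}$$

The three transforms are analytic when both real parts are positive. Since $\Lambda\neq0$, there is a large real $\lambda_1$ with $\hat\Lambda(\lambda_1,\lambda_1)>0$ and $H(\lambda_1)\ne0$. Taking $\lambda'=\lambda_1$ in the first identity continues $H$ meromorphically to the right half-plane. Both identities persist there.

At finite $N$ we have $\tilde\sigma(t)\cdot\tilde\sigma(t')=\tilde k(t)\cdot\tilde x(t')$. Cauchy–Schwarz therefore gives $\hat D^2\le\alpha\hat S\hat\Lambda$ at $\lambda'=\bar\lambda$. Outside a discrete set of $\lambda$, both $\hat\Lambda$ and $\hat D$ are positive there. Using (18), the inequality becomes
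$$|H|^2\le\alpha-1+2\operatorname{Re}H,$$
which is (17). Thus $H$ is bounded and has no poles. The Paley–Wiener theorem, applied to $H/(\lambda+\gamma)$, gives $\mathcal G\in L^2$. The last assertions follow by letting $\lambda\downarrow0$. ∎

For real $\lambda=\lambda'$, equation (18) determines the response from spontaneous fluctuations alone:
$$2(\lambda+\gamma)\hat{\mathcal G}(\lambda)=1-\alpha+\alpha\,\hat S(\lambda,\lambda)/\hat D(\lambda,\lambda).$$

### 5.2. Time translation invariance

If $f$ is non-increasing in $x$, then (1) is stochastic gradient descent on a strongly convex risk. Even then the order parameters need not settle.

**Theorem 3.** *There are constants $\gamma_0,c_1,c_2>0$ and a rule satisfying (A), non-increasing in $x$, with the following property. Take $\alpha$ sufficiently large, $\gamma=\alpha\gamma_0$, teacher labels and $\sigma_0=0$. With probability tending to one, the values of $(R,Q)$ at times $t$ and $t+c_1/\gamma$ differ by at least $c_2$ for every $t\le\exp(N^{1/3})$.*

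*Proof.* Put $W=Q-R^2$ and use $\gamma t$ as time. If averages over the training set are replaced by population averages, the drift of $(R,W)$ is
$$\mathbf V=\big(-R+\langle yf\rangle/\gamma_0,\ -2W+\langle2zf+f^2\rangle/\gamma_0\big).$$
Here $x=Ry+z$, with $y,z$ independent centred Gaussians of variances $1$ and $W$.

*A target field.* Let $\psi$ be the square of a smooth, non-negative, non-increasing function that is a positive constant on $(-\infty,-2]$ and zero on $[-1,\infty)$. Put $P(W)=\langle\psi(z)\rangle$. This is bounded, with $P(0)=P'(0)=0$. If $\psi$ is scaled so that $\max P(W)/W=1$, then $P'$ exceeds one somewhere. After reducing the scale slightly, $P(W)<W$ for all $W>0$, while $P'(W_*)>1$ for some $W_*$. Consider
$$\mathbf V_0=\big(P(W)-R,\ \beta[P(W)-W+(W_*-R)_+]\big).$$
Its only zero is $(P(W_*),W_*)$. The Jacobian there has determinant $\beta$ and trace $\beta(P'(W_*)-1)-1$, so the zero is repelling for large $\beta$. On a large rectangle $[-1,R_1]\times[0,W_1]$, the field points strictly inwards on the three sides other than $W=0$. That side cannot be crossed.

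*Realization.* Let $f$ vanish except on four disjoint intervals of $y$, which shrink to points $y_j$ as $\gamma_0\to0$. We use two kinds of interval. In both, averages are taken at $x=Ry_j+z$.

- On an interval of Gaussian measure $\sqrt{\gamma_0}$, the choice $f=\sqrt{\gamma_0}\,\psi_j(x)$ contributes $(y_j\langle\psi_j\rangle,2\langle z\psi_j\rangle)$ to $\mathbf V$ in the limit.
- On an interval of measure $\gamma_0^2$, the choice $f=\chi_j(x)/\sqrt{\gamma_0}$ contributes $(0,\langle\chi_j^2\rangle)$.

For the first kind take $\psi_1=\psi/y_1$ with $y_1>0$ small, and $\psi_2=-\beta x/2$ with $y_2=0$. For the second take $\chi_3^2=\beta\psi$ with $y_3=0$, and $\chi_4^2=\beta(W_*-x/y_4)_+$ with $y_4$ large. Smooth these functions and make them constant far out, keeping them non-increasing.

Choose $y_1$ first, then $\beta$, then the remaining parameters, and $\gamma_0$ last. After the second components are divided by $\beta$, the field $\mathbf V$ is arbitrarily close to $\mathbf V_0$, uniformly on the rectangle and in $C^1$ near the zero. So $\mathbf V$ also has a single, repelling zero. Remove a small ellipse around it, on whose boundary $\mathbf V$ points strictly outwards. What remains is a trapping region that contains $(0,0)$ and on which $|\mathbf V|\ge c$.

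*The finite system.* The functions $yf$, $xf$ and $f^2$ are Lipschitz in $x$. Condition on the labels and apply symmetrization, the contraction principle and Gaussian concentration. The training set averages are then within $C/\sqrt\alpha$ of their conditional means, uniformly over bounded $Q$. These means converge uniformly to the population averages. Also $\max_\mu\big||a_\mu|^2-1\big|\to0$.

While $Q$ is bounded, the martingale parts of $R$ and $Q$ have jumps $O(N^{-1/2})$ and predictable variation $O(1/N)$ per unit time. By Freedman's inequality, they exceed any fixed tolerance in a unit interval with probability at most $Ce^{-c\sqrt N}$.

Hence, up to time $\exp(N^{1/3})$, the increments over unit intervals follow $\mathbf V$ with error $C/\sqrt\alpha+o(1)$. For large $\alpha$ the process stays near the trapping region, and the claim follows with $c_1$ small. ∎

### 5.3. The four-parameter closure

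In our units, the closure of [1] replaces the stationary local field by $x=Ry+z+\tilde z+g\bar f$. The variables $y,z,\tilde z$ are independent centred Gaussians with variances $1$, $d$ and $Q-R^2-d$. The quantity $\bar f$ is the average of $f(x,y)$ over $\tilde z$. The equations are
$$\gamma R=\alpha\langle y\bar f\rangle,\quad\gamma d=\alpha\langle\bar f(z+g\bar f)\rangle,\quad d=\alpha g^2\langle\bar f^2\rangle,\quad2\gamma Q=\alpha\langle2xf+f^2\rangle.\tag{19}$$
We exclude the spurious branch $g=d=0$, which is the theory of an infinite training set. The main non-linear example of [1] is the perceptron rule $f=\operatorname{sgn}(y)\mathbf 1(xy\le0)$.

**Theorem 4.** *Take the perceptron rule with teacher labels, $\sigma_0=0$ and $\gamma=\alpha^{-1/2}$. Let $0<\varepsilon<1/4$, and let $\alpha$ be sufficiently small. Every solution of (19) with $g\neq0$ predicts $E_t\le\varepsilon$. With probability tending to one, the true training error is at least $1/2-\varepsilon$ at all times up to $e^{cN}$.*

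*Proof. The prediction.* Put $e=|\bar f|$, so that $E_t=\langle e\rangle$, and assume $E_t>0$. Since $xf\le0$, we have $Q\le\alpha E_t/2\gamma$. The two equations for $d$, together with $|\langle\bar fz\rangle|\le\sqrt{d\langle e^2\rangle}$, give $|\gamma g-1|\le\sqrt\alpha$.

An error requires $|Ry+z+\tilde z|\ge ge$. Chebyshev's inequality in $\tilde z$, followed by Jensen's inequality, gives $g^2E_t^3\le g^2\langle e^3\rangle\le Q$. Therefore
$$E_t\le\frac{\sqrt{\alpha\gamma/2}}{1-\sqrt\alpha},$$
which tends to zero with $\alpha$.

*The true error.* Absorb $\operatorname{sgn}y_\mu$ into $a_\mu$. With high probability, $\|XX^T-I\|\le3\sqrt\alpha$ and $|y|^2\le2p$. We claim that for a small $\delta=\delta(\varepsilon)$, every $\kappa\ne0$ with at most $\delta p$ non-zero entries satisfies
$$\#\{\mu:\ a_\mu\cdot X^T\kappa\le-\delta|\kappa|/\sqrt N\}\ge(1/2-3\varepsilon/4)\,p.\tag{20}$$

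Fix a unit $\kappa$ and condition on the patterns in its support. For the other patterns the variables $\sqrt Na_\mu\cdot X^T\kappa$ are independent. Each is a centred Gaussian of variance $1+O(\sqrt\alpha)$, plus a term of size at most $\sqrt{2\alpha}|y_\mu|$. By Hoeffding's inequality, at least $(1/2-\varepsilon/2)p$ of them lie below $-2\delta$, except with probability $e^{-c\varepsilon^2p}$.

This permits a union bound over all supports and a $\delta^2$-net of each unit sphere, which have $e^{C\delta\log(1/\delta)p}$ points in total. Moving $\kappa$ by $\delta^2$ changes at most $9\delta^2p$ of these variables by more than $\delta$. This proves (20).

Put $w=\delta/4$. With high probability, every time interval of length $w$ up to $e^{cN}$ contains at most $\delta p$ rings. Each update raises $|\sigma|^2$ by at most $2$, so $|\sigma|^2\le p$ throughout. Write
$$\sigma(t)=e^{-\gamma w}\sigma(t-w)+X^T\kappa,$$
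where $\kappa\ge0$ has at most $\delta p$ non-zero entries and $\sigma=0$ at negative times.

Divide time into slots of length $1/\gamma$. In the first slot there is no old term, so $E_t\ge1/2-\varepsilon$. A slot in which this bound holds contains at least $p/8\gamma$ updates, except with exponentially small probability. Throughout the next slot we then have $|\kappa|^2\ge e^{-4}p/8\gamma$.

By Chebyshev's inequality, the old term cancels the margin in (20) for at most a fraction $C\gamma e^{-2\gamma w}/(\alpha\delta^2)$ of the patterns. This is below $\varepsilon/4$ for small $\alpha$. So the bound holds in the next slot, and induction completes the proof. ∎

The parameters here are far from those simulated in [1], where the closure was found to be an accurate approximation.

## 6. Conclusion

The single pattern description of on-line learning holds on a fixed training set, from every state of bounded $Q$, and hence on every time scale. The mean weights carry the correlation with the data and follow the deterministic equation (9). The fluctuations around them are governed by two scalar kernels, which obey the same fluctuation–response relation for every smooth bounded rule. Theorems 3 and 4 show that a general theory can assume neither time-independent order parameters nor the four-parameter closure.

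The result has limits. We have used Gaussian rather than binary inputs, and Theorem 1 does not cover discontinuous rules. Its window has arbitrary position but fixed length. It thus constrains every stationary state, but does not say which one is selected when several exist.
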